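# THE PROBABILITY OF COVARIANCE ORDERING FOR UNIFORMLY RANDOM REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

*Abstract:* For irreducible reversible Markov chains, the covariance ordering is the weakest criterion that guarantees smaller asymptotic variances. The proportion of pairs of chains that it can compare is determined on the logarithmic scale. If two transition matrices are drawn independently and uniformly from all those reversible with respect to a distribution $\pi$ on $N$ states, the first dominates the second with probability $\exp\{-\Lambda_\pi+O(N^{7/5}\log N)\}$, uniformly in $\pi$. The exponent $\Lambda_\pi$ is explicit. Its largest value is $\sqrt2\,N^{3/2}$, attained by the uniform distribution. In the same model, Peskun ordering has probability $\exp\{-N^2\log2+O(N\log N)\}$, while the eigenvalues are ordered with probability at least $\exp\{-O(N\log N)\}$. Upper and lower bounds are given for chains confined to a graph, and the results carry over to continuous time chains with a common bound on their jump rates.

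*Key words and phrases:* Asymptotic variance, efficiency ordering, large deviations, MCMC, Peskun ordering, random matrices.

## 1. Introduction

In Markov chain Monte Carlo (MCMC), the mean of a function $f$ under a distribution $\pi$ is estimated by averaging $f$ along the path of a Markov chain. The precision obtained from a transition matrix $P$ is measured by the asymptotic variance $v(f,P,\pi)$, and $P$ is called at least as efficient as $Q$ if $v(f,P,\pi)\le v(f,Q,\pi)$ for every $f$. For reversible chains, Peskun (1973) showed that this holds when each off-diagonal entry of $P$ is at least the corresponding entry of $Q$; see also Tierney (1998). Few pairs meet so many inequalities at once. This is the motivation given by Mira and Leisen (2009, Section 2.2) for the covariance ordering of Mira and Geyer (1999), which asks only that $Q-P$ be a positive operator. By Theorem 6 of Mira and Leisen (2009), that condition is necessary as well as sufficient for irreducible reversible chains. No valid criterion can therefore compare more pairs.

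How many pairs does it compare? We answer this on a state space with $N$ points, measuring sets of chains by their volume. If $\pi$ is uniform and $P,Q$ are independent and uniformly distributed among the reversible transition matrices, then $P$ dominates $Q$ with probability

$$\exp\{-(\log 2+o(1))N^2\}\ \text{ in Peskun ordering},\qquad \exp\{-(\sqrt2+o(1))N^{3/2}\}\ \text{ in the covariance ordering}.$$

For general $\pi$ we find the second exponent up to an additive error $O(N^{7/5}\log N)$. We also describe a typical comparable pair: about half of Peskun's inequalities fail, and the worse chain holds still more often, by an amount that we compute to the same accuracy.

The probability that two random elements are comparable has been studied for other partial orders, such as the Bruhat order (Hammett and Pittel (2008); Christo and Michelen (2026)). We know of no earlier estimate for orderings of Markov chains. The closest result is due to Reis and Rothvoss (2026): a sum of positive semidefinite $N\times N$ matrices with independent uniform signs is positive semidefinite with probability at least $e^{-2N}$. It gives the same lower bound for two identically distributed generators with independent rates. Our results show that no bound of this order holds for transition matrices, whose entries are tied together by their row sums.

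In Section 2 we state the results, and prove those on Peskun ordering and on eigenvalues. Section 3 contains the proofs for the covariance ordering. Section 4 deals with continuous time.

## 2. Ordering Random Discrete Time Markov Chains

Let $\pi$ be a strictly positive probability distribution on $\{1,\dots,N\}$. The permitted moves form a connected graph $\Gamma$ with $m$ edges. We write $ij\in\Gamma$ for an edge, and $i\sim j$ if $ij\in\Gamma$ **or** $i=j$. Let $D=\max_i\#\{j:j\sim i\}$. The main case is the complete graph, where $m=N(N-1)/2$ and $D=N$.

Throughout, $N$ exceeds an absolute constant. The constants $C$, which may change from line to line, and those implied by $O(\cdot)$ are absolute; in particular they do not depend on $\pi$ or $\Gamma$. We write $|\cdot|$ for the Euclidean norm, and $M\succeq0$ or $M\succ0$ if $M$ is positive semidefinite or positive definite. Inequalities between vectors are coordinatewise.

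For $z\in\mathbb R^m$ define the symmetric matrix $L(z)$ and its diagonal $d(z)$ by

$$f^TL(z)f=\sum_{ij\in\Gamma}z_{ij}(f_i-f_j)^2,\qquad d_i(z)=\sum_{j:\,ij\in\Gamma}z_{ij}.$$

Consider a transition matrix $P$ that is reversible with respect to $\pi$ and has $p_{ij}=0$ unless $i\sim j$. It is determined by its flows $x_{ij}=\pi_ip_{ij}$, which range over the polytope

$$K=\{x\in\mathbb R_+^m:\ d(x)\le\pi\}.$$

From now on $P$ and $Q$ have flows $x$ and $y$ that are **independent and uniformly distributed on $K$**. Both chains are almost surely irreducible. The quadratic form of $I-P$ on $L^2(\pi)$ is $f^TL(x)f$, so the two orderings take the following form.

**Definition 1.** $P$ dominates $Q$ in Peskun ordering, $P\succeq_PQ$, if $x\ge y$. It dominates $Q$ in the covariance ordering, $P\succeq_CQ$, if $L(x-y)\succeq0$.

The target distribution enters our results through one vector.

**Definition 2.** Let $\lambda\in(0,\infty)^N$ be the solution of

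$$\pi_i=\sum_{j\sim i}\frac1{\lambda_i+\lambda_j},\qquad i=1,\dots,N. \tag{2.1}$$

There is exactly one solution. Indeed, (2.1) describes the critical points of $\theta\cdot\pi-\sum_{ij\in\Gamma}\log(\theta_i+\theta_j)-\frac12\sum_i\log\theta_i$. This function is strictly convex and tends to $+\infty$ both at the boundary of $(0,\infty)^N$ and at infinity.

### 2.1. Peskun ordering

**Theorem 1.** *For every $\pi$ and every connected $\Gamma$,*
$$\log\Pr(P\succeq_PQ)=-m\log4+O(N\log N).$$

The proof replaces volumes by Laplace transforms, in the spirit of the maximum entropy estimates for polytopes of Barvinok (2009) and Barvinok and Hartigan (2010).

**Lemma 1.** *Let $\Omega\subset\mathbb R^n$ be a closed convex cone with nonempty interior, and let $A$ be a linear map with $A\Omega\subset\mathbb R_+^N$. Suppose that $F(b)=\mathrm{vol}\{w\in\Omega:Aw\le b\}$ is finite for all $b\in(0,\infty)^N$. Then*

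$$F(\pi)\le\inf_{\theta\in(0,\infty)^N}e^{\theta\cdot\pi}\int_\Omega e^{-\theta\cdot Aw}\,dw\le\{e(n+1)\}^NF(\pi).$$

**Proof.** The first inequality holds because $e^{\theta\cdot(\pi-Aw)}\ge1$ when $Aw\le\pi$.

By the Brunn–Minkowski inequality, $\log F$ is concave. Hence there is a vector $g$ with $F(b)\le F(\pi)e^{g\cdot(b-\pi)}$ for all $b$. Since $F$ is nondecreasing and homogeneous of degree $n$, we have $g\ge0$ and $g\cdot\pi=n$. Take $\theta_i=g_i+1/\pi_i$. By Fubini's theorem,

$$\int_\Omega e^{-\theta\cdot Aw}dw=\Big(\prod_i\theta_i\Big)\int_{(0,\infty)^N}F(b)e^{-\theta\cdot b}\,db\le F(\pi)e^{-n}\prod_i\theta_i\pi_i.$$

Finally, $\theta\cdot\pi=n+N$ and $\theta_i\pi_i\le n+1$. ∎

**Proof of Theorem 1.** Put $J(\theta)=\theta\cdot\pi-\sum_{ij\in\Gamma}\log(\theta_i+\theta_j)$, and note that $\theta\cdot d(x)=\sum_{ij\in\Gamma}(\theta_i+\theta_j)x_{ij}$. Lemma 1 with $\Omega=\mathbb R^m_+$ and $A=d$ gives

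$$\log\mathrm{vol}\,K=\inf J+O(N\log N). \tag{2.2}$$

Now take $\Omega=\{(x,y):0\le y\le x\}$ and $A(x,y)=d(x)$, and write the parameter in Lemma 1 as $2\theta$. The integral equals $\prod_{ij\in\Gamma}\{2(\theta_i+\theta_j)\}^{-2}$. The set of Peskun ordered pairs therefore has log-volume $2\inf J-m\log4+O(N\log N)$. Subtracting twice (2.2) gives the result. ∎

### 2.2. Covariance ordering

For $\theta\in(0,\infty)^N$ put

$$S_{ij}(\theta)=\frac{2\theta_i\theta_j}{(\theta_i+\theta_j)^2}\,1_{\{i\sim j\}},\qquad \rho_i(\theta)=\Big(\sum_jS_{ij}(\theta)\Big)^{1/2},\qquad \Lambda(\theta)=2\sum_i\rho_i(\theta).$$

Since $S_{ij}\le1/2$, we have $\rho_i^2\le D/2$ and $\Lambda(\theta)\le N\sqrt{2D}$. Let $\Lambda_\pi=\Lambda(\lambda)$. Our main result is the following.

**Theorem 2.** *Let $\Gamma$ be the complete graph. For every $\pi$,*

$$\log\Pr(P\succeq_CQ)=-\Lambda_\pi+O(N^{7/5}\log N),\qquad\text{where}\quad \Lambda_\pi=\sum_{i=1}^N\Big(\sum_{j=1}^N\frac{8\lambda_i\lambda_j}{(\lambda_i+\lambda_j)^2}\Big)^{1/2}.$$

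The exponent can be read off from the holding probabilities of a typical comparable pair.

**Corollary 1.** *Let $\Gamma$ be the complete graph. Conditionally on $P\succeq_CQ$, the following hold with probability tending to one as $N\to\infty$, uniformly in $\pi$.*

1. $\big|\sum_i\lambda_i\pi_i(q_{ii}-p_{ii})-\Lambda_\pi\big|\le CN^{7/5}\log N$.
2. *The proportion of pairs $i<j$ with $p_{ij}<q_{ij}$ is within $N^{-1/5}$ of $1/2$.*

For other graphs we obtain bounds on both sides, but do not determine the leading constant.

**Theorem 3.** *For every $\pi$ and every connected $\Gamma$,*

$$-\sqrt{8mN}-CN\log N\le\log\Pr(P\succeq_CQ)\le-\Lambda_\pi+CND^{2/5}\log D+CN\log N.$$

The proofs are in Section 3. We first evaluate the exponent in some examples.

**Uniform target.** On the complete graph, $\lambda_i=N^2/2$ and $\Lambda_\pi=\sqrt2N^{3/2}$, which is the largest possible value. By Corollary 1, in a typical comparable pair the average holding probability of $Q$ exceeds that of $P$ by $(1+o(1))\sqrt{8/N}$.

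**Non-uniform targets.** Let $\Gamma$ be complete and let $r=\max_i\pi_i/\min_i\pi_i$. Number the states so that $\lambda_1\le\dots\le\lambda_N$. Then (2.1) gives $i/2\le\lambda_i\pi_i\le N$. The $\lambda_i$ with $i>N/2$ are thus within a factor $4r$ of each other. They can be split into at most $3+\log_2r$ classes, in each of which they differ by a factor at most two. Within a class, $S_{ij}\ge4/9$. By convexity of $n\mapsto n^{3/2}$,

$$\frac{\sqrt2\,N^{3/2}}{3\sqrt{3+\log_2r}}\le\Lambda_\pi\le\sqrt2\,N^{3/2}.$$

Hence $\log\Pr(P\succeq_CQ)=-(1+o(1))\Lambda_\pi$ whenever $\log r=o(N^{1/5}/\log^2N)$.

The leading constant does depend on $\pi$. Up to scale, every positive vector $\lambda$ arises from some $\pi$. If $\lambda$ takes $b$ values equally often, then $\Lambda_\pi$ tends to $\sqrt{2/b}\,N^{3/2}$ as the ratios between these values grow.

**Regular graphs.** If $\Gamma$ is regular and $\pi$ is uniform, then $\Lambda_\pi=N\sqrt{2D}$ and $m\le ND/2$. When $D/\log^2N\to\infty$, Theorem 3 gives

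$$\sqrt2-o(1)\le\frac{-\log\Pr(P\succeq_CQ)}{N\sqrt D}\le2+o(1).$$

The corresponding exponent for Peskun ordering is $(\log 2+o(1))ND$.

### 2.3. Ordering of the eigenvalues

Write $P\succeq_{eig}Q$ if, for each $k$, the $k$th largest eigenvalue of $P$ is at most that of $Q$. The covariance ordering implies this. Theorem 7 of Mira and Leisen (2009) also states the converse, to which Neal and Rosenthal (2025) gave a counterexample on three states. The next theorem measures the gap between the two conditions.

**Theorem 4.** *For every $\pi$ and every connected $\Gamma$, $\Pr(P\succeq_{eig}Q)\ge e^{-CN\log N}$. In particular, on the complete graph with $\pi$ uniform,*
$$\Pr(P\succeq_CQ\mid P\succeq_{eig}Q)=\exp\{-(\sqrt2+o(1))N^{3/2}\}.$$

**Proof.** For positive $x$, let $\beta_1(x)\le\dots\le\beta_{N-1}(x)$ be the nonzero eigenvalues of $\mathrm{diag}(\pi)^{-1}L(x)$. Then $P\succeq_{eig}Q$ means that $\beta_k(x)\ge\beta_k(y)$ for all $k$.

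Let $x^*_{ij}=\min(\pi_i,\pi_j)$ and $\delta=1/(2m^2)$. For an edge $e$, the polytope $K$ contains the vector $w$ with $w_e=x_e^*$ and all other coordinates zero. It therefore contains $\delta w+(1-\delta)K$, so
$$\Pr(x_e<\delta x^*_e)\le1-(1-\delta)^m\le m\delta.$$
Thus $\delta x^*\le x\le x^*$ with probability at least $1/2$. On this event, the min-max principle places each $\log\beta_k(x)$ in a fixed interval of length $\log(2m^2)$.

Cut each of these intervals into $n_0=\lceil m\log(2m^2)\rceil$ equal pieces. By the Cauchy–Schwarz inequality, with probability at least $n_0^{-N}/4$ the numbers $\log\beta_k(x)$ and $\log\beta_k(y)$ lie in the same piece for every $k$. The map $(x,y)\mapsto(x,e^{-1/m}y)$ sends such pairs to pairs in $K^2$ with ordered eigenvalues, and multiplies volumes by $e^{-1}$. This proves the first claim. The second then follows from Theorem 2. ∎

## 3. Proofs for the Covariance Ordering

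### 3.1. Reduction to independent entries

Let $\xi_e$, $e\in\Gamma$, be independent Laplace variables, with density $e^{-|s|}/2$ and variance 2. For $\theta\in(0,\infty)^N$ put

$$z_{ij}=\frac{\xi_{ij}}{\theta_i+\theta_j},\qquad \sigma=\sum_{e\in\Gamma}\xi_e,\qquad \Phi(\theta)=\mathbb E\big[e^{-\sigma};\,L(z)\succeq0\big].$$

Let $W$ be the symmetric matrix with $W_{ij}=\sqrt{\theta_i\theta_j}\,z_{ij}$ for $ij\in\Gamma$ and zeros elsewhere. For an edge $ij$, the variance of $W_{ij}$ is $S_{ij}(\theta)$. Moreover,

$$\mathrm{diag}(\theta)^{1/2}L(z)\,\mathrm{diag}(\theta)^{1/2}=\mathrm{diag}\big(\theta_id_i(z)\big)-W,\qquad \sum_i\theta_id_i(z)=\sigma. \tag{3.1}$$

In particular, $\sigma\ge0$ when $L(z)\succeq0$. We measure the distance from $\theta$ to $\lambda$ by

$$\Delta(\theta)=\sum_{ij\in\Gamma}\psi(u_{ij}),\qquad u_{ij}=\frac{\theta_i+\theta_j}{\lambda_i+\lambda_j},\qquad\psi(u)=u-1-\log u\ge0.$$

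**Lemma 2.** *For every $\pi$ and every connected $\Gamma$,*

$$\inf_\theta\{2\Delta(\theta)+\log\Phi(\theta)\}-CN\log N\le\log\Pr(P\succeq_CQ)\le\log\Phi(\lambda)+CN\log N.$$

**Proof.** Let $\Omega=\{(x,y)\in\mathbb R_+^{2m}:L(x-y)\succeq0\}$. On $\Omega$ we have $d(y)\le d(x)$. So the pairs in $K^2$ with $P\succeq_CQ$ are exactly the points of $\Omega$ with $d(x)\le\pi$.

Substitute $a_{ij}=(\theta_i+\theta_j)x_{ij}$ and $b_{ij}=(\theta_i+\theta_j)y_{ij}$, and write $2a=a+b+(a-b)$. The difference of two independent standard exponential variables is Laplace, so

$$e^{2\theta\cdot\pi}\int_\Omega e^{-2\theta\cdot d(x)}\,dx\,dy=e^{2J(\theta)}\Phi(\theta). \tag{3.2}$$

By Lemma 1 and (2.2),

$$\log\Pr(P\succeq_CQ)=\inf_\theta\{2J(\theta)+\log\Phi(\theta)\}-2\inf J+O(N\log N).$$

Put $J_0=m-\sum_{ij\in\Gamma}\log(\lambda_i+\lambda_j)$. By (2.1), $J(\theta)=J_0+\Delta(\theta)+\sum_i\theta_i/(2\lambda_i)$. Hence $J\ge J_0+\Delta$ and $J(\lambda)=J_0+N/2$, and both inequalities follow. ∎

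In the next two subsections $\theta$ is arbitrary, and we omit it from $S_{ij}$, $\rho_i$ and $\Lambda$. In view of (3.1), the task is to find how small the trace of a diagonal matrix dominating $W$ can be. The answer is about $\Lambda$. For a typical Gaussian matrix with equal variances, the analogous value was found by Montanari and Sen (2016). Here the variances are unequal, and events of exponentially small probability have to be controlled.

### 3.2. The upper bound

**Lemma 3.** *Let $B\succeq0$ be an $n\times n$ matrix, $n\le D$, with operator norm at most $1/\eta$. Let $X$ be a random vector whose law has relative entropy $\kappa$ with respect to the law of $n$ independent Laplace variables. Then, for every $s>0$,*

$$\mathbb E\,X^TBX\ge2\,\mathrm{tr}B-\frac2\eta-\frac{8sD\log^2D}{\eta^2}-\frac\kappa s.$$

**Proof.** A vector $\zeta$ of independent Laplace variables can be written as $\zeta_j=\sqrt{2V_j}\,g_j$, with $V_j$ standard exponential and $g_j$ standard normal, all independent. Let $\bar V_j=\min(V_j,\log D)$. Using monotonicity of the determinant and $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we get

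$$\mathbb E\big[e^{-s\zeta^TB\zeta}\,\big|\,V\big]=\det\big(I+4sB^{1/2}\mathrm{diag}(V)B^{1/2}\big)^{-1/2}\le\exp\Big(-2s\sum_jB_{jj}\bar V_j+\frac{4s^2D\log^2D}{\eta^2}\Big).$$

Now $\mathbb E\bar V_j=1-1/D$ and $\mathbb E\bar V_j^2\le2$, so $\mathbb Ee^{-u\bar V_j}\le\exp\{-u(1-1/D)+u^2\}$ for $u\ge0$. Since $D\ge3$ and $\mathrm{tr}B\le D/\eta$,

$$\log\mathbb Ee^{-s\zeta^TB\zeta}\le-2s\,\mathrm{tr}B+\frac{2s}\eta+\frac{8s^2D\log^2D}{\eta^2}.$$

The entropy inequality $-s\,\mathbb EX^TBX\le\kappa+\log\mathbb Ee^{-s\zeta^TB\zeta}$ finishes the proof. ∎

**Lemma 4.** *If $T\in\mathbb R^N$ is deterministic and $\Pr(\mathrm{diag}(T)-W\succeq0)\ge e^{-2N\sqrt D}$, then*
$$\sum_iT_i\ge\Lambda-CND^{2/5}\log D.$$

**Proof.** Let $\nu$ be the law of $\xi$ conditioned on $\mathrm{diag}(T)-W\succeq0$. Its relative entropy with respect to the unconditioned law is at most $2N\sqrt D$. For a set $U$ of states and $i\notin U$, consider the conditional law under $\nu$ of the variables on the edges from $i$ to $U$, given those on the edges inside $U$. Let $\kappa(i,U)\ge0$ be its expected relative entropy with respect to the product Laplace law.

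Give the states independent uniform labels $\tau_i\in[0,1]$, independent of $\xi$, and put $U_\alpha=\{j:\tau_j<\alpha\}$. Reveal the states in the order of their labels. The chain rule for relative entropy gives $\sum_i\kappa(i,U_{\tau_i})\le2N\sqrt D$. Averaging over the labels,

$$\int_0^1\sum_i\mathbb E\,\kappa(i,U_\alpha\setminus i)\,d\alpha\le2N\sqrt D.$$

We can therefore fix $\alpha\in[1-D^{-1/10},1]$ such that $U=U_\alpha$ and $\kappa_i=\mathbb E\,\kappa(i,U\setminus i)$ satisfy

$$\sum_i\kappa_i\le2ND^{3/5}. \tag{3.3}$$

In the rest of the proof, expectations are over $U$ and over $\xi$ with law $\nu$.

Let $\eta=D^{2/5}$ and $M=\mathrm{diag}(T)+\eta I-W$. For a set $A$ of states, let $G^A$ be the inverse of the principal submatrix $M_A$. Under $\nu$, the matrix $G^A$ is positive definite with norm at most $1/\eta$. The Schur complement formula gives

$$T_i+\eta=\frac1{G^{U\cup i}_{ii}}+\sum_{j,l\in U\setminus i}W_{ij}G^{U\setminus i}_{jl}W_{il}. \tag{3.4}$$

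Condition on $U$ and on the variables inside $U\setminus i$. The last sum is then a quadratic form in the at most $D$ variables $\xi_{ij}$, $j\in U\setminus i$. Its matrix $B$ is positive semidefinite with norm at most $1/\eta$, and

$$2\,\mathrm{tr}B=\sum_{j\in U\setminus i}S_{ij}G_{jj}^{U\setminus i}\ge\sum_{j\in U}S_{ij}G^U_{jj}-\frac1\eta.$$

The inequality is trivial if $i\notin U$. If $i\in U$, it follows from $G^{U\setminus i}_{jj}=G^U_{jj}-(G^U_{ij})^2/G^U_{ii}$ and $\sum_{j\in U}(G^U_{ij})^2\le G^U_{ii}/\eta$.

Put $\gamma_j=\mathbb E\,G^{U\cup j}_{jj}$, so that $\mathbb E[G^U_{jj};\,j\in U]=\alpha\gamma_j$. Take expectations in (3.4), applying Jensen's inequality to the first term and Lemma 3 conditionally to the second. This gives

$$T_i+\eta\ge\frac1{\gamma_i}+\alpha\sum_jS_{ij}\gamma_j-\frac3\eta-\frac{8sD\log^2D}{\eta^2}-\frac{\kappa_i}s.$$

Now sum over $i$. As $S$ is symmetric, the first two terms on the right contribute

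$$\sum_i\Big(\frac1{\gamma_i}+\alpha\rho_i^2\gamma_i\Big)\ge\sqrt\alpha\,\Lambda\ge\Lambda-\sqrt2\,ND^{2/5}.$$

With $s=D^{1/5}/\log D$ and (3.3), all the remaining terms are $O(ND^{2/5}\log D)$. ∎

**Proposition 1.** *There is an absolute constant $C_0$ such that, for every connected $\Gamma$ and every $\theta$,*

$$\Pr\big(L(z)\succeq0,\ \sigma\le\Lambda-C_0ND^{2/5}\log D\big)\le\exp\{-2N\sqrt D+CN\log N\}. \tag{3.5}$$

*Consequently, $\log\Phi(\theta)\le-\Lambda+CND^{2/5}\log D+CN\log N$.*

**Proof.** On the event in (3.5), put $T_i=\lceil\theta_id_i(z)\rceil$. By (3.1), $\mathrm{diag}(T)-W\succeq0$ and $\sum_iT_i\le\sigma+N$. The vector $T$ has at most $(\Lambda+2)^N$ possible values. If $C_0$ is large enough, Lemma 4 shows that each of these values satisfies $\Pr(\mathrm{diag}(T)-W\succeq0)<e^{-2N\sqrt D}$. A union bound gives (3.5).

For the last claim, split the expectation defining $\Phi$ according to whether the event in (3.5) occurs, and use $\sigma\ge0$ and $\Lambda\le2N\sqrt D$. ∎

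### 3.3. The lower bound

For a symmetric matrix $M$, let $\det_+M=\det M$ if $M\succ0$, and $\det_+M=0$ otherwise. Determinants are used to bound the probabilities of spectral events from below by Reis and Rothvoss (2026) and Akbas and Sra (2026). The next lemma is a special case of Theorem 29 and Corollary 30 of the first of these papers. A proof is included for completeness.

**Lemma 5** (Reis and Rothvoss). *If the coordinates of $w\in\mathbb R^m$ are independent and symmetrically distributed, then $\Pr(L(w)\succeq0)\ge e^{-2N}$.*

**Proof.** Given the $|w_e|$, the matrix $L(w)$ has the law of $X(\epsilon)=\sum_e\epsilon_ev_ev_e^T$, with fixed vectors $v_e$ and independent uniform signs $\epsilon_e$. We may assume that some $v_e$ is nonzero. Restrict $X$ to the span of the $v_e$ and put $h(\epsilon)=\det_+X(\epsilon)$. This function is not identically zero.

Let $h^e$ be $h$ with the sign $\epsilon_e$ reversed. A rank one perturbation of a positive definite matrix has at most one nonpositive eigenvalue. Hence, where $h>0$, we have $h^e\ge h\,(1-2\epsilon_ev_e^TX^{-1}v_e)$, and so $\sum_e(h-h^e)\le2Nh$. Jensen's inequality and the logarithmic Sobolev inequality on the discrete cube (Gross (1975)) now give

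$$\mathbb Eh^2\cdot\log\frac1{\Pr(h>0)}\le\mathbb E\Big[h^2\log\frac{h^2}{\mathbb Eh^2}\Big]\le\frac12\sum_e\mathbb E(h-h^e)^2=\sum_e\mathbb E\,h(h-h^e)\le2N\,\mathbb Eh^2.\qquad∎$$

The sharp constant comes from the following lemma. Its proof applies to $\det_+$ the recursion that Heilmann and Lieb (1972) used for matching polynomials. Marcus, Spielman and Srivastava (2015) used those polynomials to prove the existence of signings of a graph with small largest eigenvalue. The form of the diagonal is suggested by the norm formula of Lehner (1999).

**Lemma 6.** *Let $T_i=\rho_i+\sum_jS_{ij}/\rho_j$. Then $\Pr(\mathrm{diag}(T)-W\succ0)\ge\prod_i\rho_i/T_i$.*

**Proof.** Let $M=\mathrm{diag}(T)-W$ and $Z(U)=\mathbb E\det_+M_U$, with $Z(\emptyset)=1$. Fix $i\in U$, and put $A=U\setminus i$ and $w=(W_{ij})_{j\in A}$. By the Schur complement formula,

$$\det\nolimits_+M_U\ge1_{\{M_A\succ0\}}\det M_A\,\big(T_i-w^TM_A^{-1}w\big).$$

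The coordinates of $w$ are centred, independent of each other, and independent of $M_A$. When $M_A\succ0$ we also have $\det M_A\,(M_A^{-1})_{jj}=\det_+M_{A\setminus j}$. Therefore

$$Z(U)\ge T_iZ(A)-\sum_{j\in A}S_{ij}Z(A\setminus j).$$

We claim that $Z(U)\ge\rho_iZ(U\setminus i)$ for all $U$ and all $i\in U$. By induction on the size of $U$, we may assume $Z(A\setminus j)\le Z(A)/\rho_j$. The last display and the definition of $T_i$ then give the claim.

It follows that $\mathbb E\det_+M\ge\prod_i\rho_i$. On the other hand, $\det_+M\le1_{\{M\succ0\}}\prod_iT_i$ by Hadamard's inequality. ∎

The vector $T$ of Lemma 6 satisfies

$$\sum_iT_i=\Lambda,\qquad T_i\le(N+1)\rho_i,\qquad|T|\le\sqrt2\,N. \tag{3.6}$$

The first relation follows from the symmetry of $S$, and the second from $S_{ij}\le\rho_i\rho_j$. For the third, $|\rho|^2\le N^2/2$ and

$$\sum_i\Big(\sum_j\frac{S_{ij}}{\rho_j}\Big)^2\le\sum_i\rho_i^2\sum_j\frac{S_{ij}}{\rho_j^2}\le\frac{N^2}2.$$

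We also need a tail bound. If $\max_e|c_e|\le1$ and $0<s<1$, then
$$\log\mathbb E\,e^{s\,c\cdot\xi}=-\sum_e\log(1-s^2c_e^2)\le\frac{s^2|c|^2}{1-s}.$$
The Chernoff bound for such variables (Boucheron, Lugosi and Massart (2013, Section 2.4)) is

$$\Pr\big(c\cdot\xi>2|c|\sqrt u+u\big)\le e^{-u},\qquad u>0. \tag{3.7}$$

Lemma 6 gives a positive definite matrix with the right trace, but $L(z)$ must also have zero row sums. We correct the row sums using the edges that meet a small set of states. This step needs the complete graph.

**Proposition 2.** *If $\Gamma$ is complete, then $\log\Phi(\theta)\ge-\Lambda-CN^{7/5}\log N$ for every $\theta$.*

**Proof.** Let $k=\lceil N^{4/5}\log N\rceil$. Let $H$ consist of $k$ states with the smallest values of $\theta_i$, and let $R$ be its complement. Let $\Gamma_0$ be the set of edges inside $R$, and $\Gamma_1$ the set of remaining edges, of which there are at most $kN$. Take $T$ as in Lemma 6.

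*Step 1: the edges of $\Gamma_0$.* For $i\in R$ put

$$Y_i=\theta_i\sum_{j\in R\setminus i}z_{ij},\qquad b_i=T_i-Y_i,\qquad r_i=b_i/\theta_i.$$

For a unit vector $a$ we have $a\cdot Y=c\cdot\xi$, where $c_{ij}=(\theta_ia_i+\theta_ja_j)/(\theta_i+\theta_j)$ on $\Gamma_0$ and $c=0$ on $\Gamma_1$. Here $|c_{ij}|\le1$ and $|c|^2\le N$. Apply (3.7), with $u=3N\log N$, to each point of a $1/2$-net of the unit sphere with at most $5^N$ points. It follows that $|Y|\le CN\log N$ outside an event of probability at most $(N+1)^{-N}/2$.

By Lemma 6 and (3.6), the event

$$\mathcal A=\big\{(\mathrm{diag}(T)-W)_R\succ0,\ \ |b|\le CN\log N\big\}$$

therefore has probability at least $(N+1)^{-N}/2$. It depends only on the variables on $\Gamma_0$. Fix their values so that $\mathcal A$ holds.

*Step 2: correcting the row sums.* Let $\bar r=\sum_{i\in R}r_i$. Define $z'=z$ on $\Gamma_0$, and

$$z'_{ih}=\frac{r_i}k\quad(i\in R,\ h\in H),\qquad z'_{hl}=-\frac{\bar r}{k^2}\quad(h,l\in H).$$

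Given $f\in\mathbb R^N$, let $\bar f$ be its average over $H$. Then

$$(f_i-\bar f)^2=\frac1k\sum_{h\in H}(f_i-f_h)^2-\frac1{k^2}\sum_{h,l\in H,\ h<l}(f_h-f_l)^2.$$

With $g_i=\sqrt{\theta_i}\,(f_i-\bar f)$ for $i\in R$, we obtain

$$f^TL(z')f=\sum_{ij\in\Gamma_0}z_{ij}(f_i-f_j)^2+\sum_{i\in R}r_i(f_i-\bar f)^2=g^T(\mathrm{diag}(T)-W)_R\,g\ge0.$$

Thus $L(z')\succeq0$. Its diagonal is $d_i(z')=T_i/\theta_i$ for $i\in R$, and $d_h(z')=\bar r/k^2$ for $h\in H$.

Put $t_{ij}=(\theta_i+\theta_j)z'_{ij}$ for $ij\in\Gamma_1$. By the choice of $H$, $\theta_h|\bar r|\le\sum_i|b_i|\le\sqrt N|b|$ for all $h\in H$. Hence

$$\sum_{e\in\Gamma_0}\xi_e+\sum_{e\in\Gamma_1}t_e=\theta\cdot d(z')\le\Lambda+\frac{\sqrt N|b|}k\le\Lambda+CN. \tag{3.8}$$

Similarly, $|t_{ih}|\le2|b_i|/k$ and $|t_{hl}|\le2\sqrt N|b|/k^2$, so that

$$|t|^2\le\frac{4|b|^2}k+\frac{2N|b|^2}{k^2}\le CN^{7/5}. \tag{3.9}$$

*Step 3: the edges of $\Gamma_1$.* In the integral over these edges, substitute $\xi_e=t_e+\zeta_e$. Then $z=z'+z''$, where $z''_{ij}=\zeta_{ij}/(\theta_i+\theta_j)$ on $\Gamma_1$ and $z''=0$ on $\Gamma_0$. So $L(z'')\succeq0$ implies $L(z)\succeq0$. By (3.8), the conditional expectation of $e^{-\sigma}1_{\{L(z)\succeq0\}}$ is at least

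$$e^{-\Lambda-CN}\,\mathbb E\Big[\exp\Big\{-\sum_e\zeta_e-\sum_e\big(|\zeta_e+t_e|-|\zeta_e|\big)\Big\};\ L(z'')\succeq0\Big], \tag{3.10}$$

where the $\zeta_e$, $e\in\Gamma_1$, are independent Laplace variables.

By (3.7), the first sum in (3.10) exceeds $7N\sqrt k$ with probability at most $e^{-3N}$. The terms of the second sum are bounded in absolute value by $|t_e|$, and have means $|t_e|+e^{-|t_e|}-1\le t_e^2/2$. By Hoeffding's inequality, that sum exceeds $|t|^2/2+|t|\sqrt{6N}$ with probability at most $e^{-3N}$. By Lemma 5, $L(z'')\succeq0$ with probability at least $e^{-2N}$.

So, with probability at least $e^{-2N}-2e^{-3N}\ge e^{-3N}$, we have $L(z'')\succeq0$ and neither bound is exceeded. By (3.9), the expression (3.10) is at least $\exp\{-\Lambda-CN^{7/5}\log N\}$. Multiplying by $\Pr(\mathcal A)$ completes the proof. ∎

### 3.4. Completion of the proofs

It remains to show that the infimum in Lemma 2 gains little by moving $\theta$ away from $\lambda$.

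**Lemma 7.** *If $\Gamma$ is complete, then $\Lambda(\theta)\le\Lambda(\lambda)+2\Delta(\theta)+CN^{7/5}$ for every $\theta$.*

**Proof.** Number the states so that $\lambda_1\le\dots\le\lambda_N$. Let $k=\lceil N^{4/5}\rceil$ and $\varepsilon_i=\min(1,|\theta_i/\lambda_i-1|)$. For $j<l\le k<i$,

$$2(\theta_i-\lambda_i)=(\lambda_i+\lambda_j)(u_{ij}-1)+(\lambda_i+\lambda_l)(u_{il}-1)-(\lambda_j+\lambda_l)(u_{jl}-1).$$

Each of the three sums of $\lambda$'s is at most $2\lambda_i$, and $\min\{1,(u-1)^2\}\le4\psi(u)$. Hence
$$\varepsilon_i^2\le12\{\psi(u_{ij})+\psi(u_{il})+\psi(u_{jl})\}.$$
Average over the pairs $j<l\le k$, sum over $i>k$, and use $\varepsilon_i\le1$ for $i\le k$. The result is

$$|\varepsilon|^2\le k+\frac{CN\Delta(\theta)}{k^2}.$$

The function $\sqrt{S_{ij}(\theta)}=2^{-1/2}\,\mathrm{sech}\{\frac12\log(\theta_i/\theta_j)\}$ takes values in $[0,1]$, and is 1-Lipschitz in each of $\log\theta_i$ and $\log\theta_j$. Also $|\log(\theta_i/\lambda_i)|\le2\varepsilon_i$ when $\varepsilon_i\le1/2$. In all cases, therefore,
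$$\big|\sqrt{S_{ij}(\theta)}-\sqrt{S_{ij}(\lambda)}\big|\le2(\varepsilon_i+\varepsilon_j).$$
By the triangle and Cauchy–Schwarz inequalities,

$$\Lambda(\theta)-\Lambda(\lambda)\le8N|\varepsilon|\le8N\sqrt k+\frac{CN^{3/2}\sqrt{\Delta(\theta)}}k\le8N\sqrt k+2\Delta(\theta)+\frac{CN^3}{k^2}.$$

The first and last terms on the right are $O(N^{7/5})$. ∎

**Proof of Theorem 2.** The upper bound follows from Lemma 2 and Proposition 1, with $\theta=\lambda$ and $D=N$. By Proposition 2 and Lemma 7,
$$2\Delta(\theta)+\log\Phi(\theta)\ge-\Lambda_\pi-CN^{7/5}\log N$$
for every $\theta$. Lemma 2 now gives the lower bound. ∎

**Proof of Theorem 3.** The upper bound again follows from Lemma 2 and Proposition 1. For the lower bound, apply (3.7) with all $c_e=1$ and $u=2N+1$. It shows that $\sigma\le\sqrt{8mN}+CN$ outside an event of probability at most $e^{-2N-1}$. Together with Lemma 5, this gives $\log\Phi(\theta)\ge-\sqrt{8mN}-CN$ for every $\theta$. Since $\Delta\ge0$, Lemma 2 finishes the proof. ∎

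**Proof of Corollary 1.** Take $\theta=\lambda$ and put $\hat\xi_{ij}=(\lambda_i+\lambda_j)(x_{ij}-y_{ij})$. For a Borel set $A\subset\mathbb R^m$, restrict the integral in (3.2) to $\hat\xi\in A$. The argument for the upper bound in Lemma 2 then gives

$$\Pr(P\succeq_CQ,\ \hat\xi\in A)\le e^{CN\log N}\,\mathbb E\big[e^{-\sigma};\,L(z)\succeq0,\ \xi\in A\big]. \tag{3.11}$$

Observe that $\sum_e\hat\xi_e=\sum_i\lambda_i\pi_i(q_{ii}-p_{ii})$, and that $\hat\xi_{ij}<0$ exactly when $p_{ij}<q_{ij}$. Let $\omega=N^{7/5}\log N$ and $C_1\ge C_0$. We bound the expectation in (3.11) on three sets.

- On $\{\sigma>\Lambda_\pi+C_1\omega\}$ it is at most $\exp(-\Lambda_\pi-C_1\omega)$.
- On $\{\sigma<\Lambda_\pi-C_1\omega\}$ it is at most $\exp(-2N^{3/2}+CN\log N)$, by (3.5).
- On the set where the proportion of negative coordinates differs from $1/2$ by more than $N^{-1/5}$, it is at most $2\exp(-2mN^{-2/5})$, by Hoeffding's inequality.

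Recall that $\Lambda_\pi\le\sqrt2N^{3/2}$. If $C_1$ is large enough, Theorem 2 shows that in each case the right side of (3.11) is negligible compared with $\Pr(P\succeq_CQ)$. ∎

## 4. From Discrete to Continuous Time

A generator $G=\{g_{ij}\}$ on $\Gamma$ that is reversible with respect to $\pi$ is determined by its flows $\pi_ig_{ij}$. Let $G_1$ and $G_2$ have flows $x$ and $y$. The continuous time covariance ordering $G_1\succeq_{EC}G_2$ of Mira and Leisen (2009, Definition 8) requires $G_2-G_1$ to be a positive operator. This is again the condition $L(x-y)\succeq0$.

Suppose that $x$ and $y$ are independent copies of a random vector with independent coordinates. Then the bound of Reis and Rothvoss in Lemma 5 gives $\Pr(G_1\succeq_{EC}G_2)\ge e^{-2N}$. The picture changes when the generators are drawn uniformly subject to a common bound on the rate of leaving each state.

**Corollary 2.** *Fix $c>0$. Let $G_1$ and $G_2$ be independent and uniformly distributed on the set of all generators on $N$ states that are reversible with respect to $\pi$ and satisfy $\max_i|g_{ii}|\le c$. Then, with $\Lambda_\pi$ as in Theorem 2,*

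$$\log\Pr(G_1\succeq_{EC}G_2)=-\Lambda_\pi+O(N^{7/5}\log N).$$

**Proof.** The map $G\mapsto I+G/c$ is an affine bijection from this set onto the set of transition matrices reversible with respect to $\pi$. It preserves the uniform distribution and carries $\succeq_{EC}$ to $\succeq_C$. Theorem 2 therefore applies. ∎

## References

Akbas, E. and Sra, S. (2026). A proof of the matrix Spencer conjecture. arXiv:2608.28816.

Barvinok, A. (2009). Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. *Int. Math. Res. Not.* **2009**, 348-385.

Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.* **45**, 252-289.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

Christo, N. and Michelen, M. (2026). Comparability of random permutations in the strong Bruhat order. arXiv:2602.16625.

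Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061-1083.

Hammett, A. and Pittel, B. (2008). How often are two permutations comparable? *Trans. Amer. Math. Soc.* **360**, 4541-4568.

Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Commun. Math. Phys.* **25**, 190-232.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**, 453-486.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. Math.* **182**, 307-325.

Mira, A. and Geyer, C. J. (1999). Ordering Monte Carlo Markov chains. Technical Report 632, School of Statistics, University of Minnesota.

Mira, A. and Leisen, F. (2009). Covariance ordering for discrete and continuous time Markov chains. *Statist. Sinica* **19**, 651-666.

Montanari, A. and Sen, S. (2016). Semidefinite programs on sparse random graphs and their application to community detection. *Proceedings of the 48th ACM Symposium on Theory of Computing*, 814-827.

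Neal, R. M. and Rosenthal, J. S. (2025). Efficiency of reversible MCMC methods: elementary derivations and applications to composite methods. *J. Appl. Probab.* **62**, 188-208.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* **60**, 607-612.

Reis, V. and Rothvoss, T. (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Tierney, L. (1998). A note on Metropolis-Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8**, 1-9.
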